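# Calibrating Extremal Forests Beyond the Sample Range in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Forests and other learners are used to predict conditional quantiles far beyond the data, but their theory requires the tail to vary regularly with the predictors. We determine what can be guaranteed without such regularity. We assume Pareto-type conditional tails, with a known bound on the second-order term and a known lower bound on the tail constant. Shape and scale are otherwise arbitrary measurable functions of any number of predictors. Using $n$ held-out observations, we recalibrate any fitted Pareto tail. With prescribed finite-sample confidence, its average exceedance probability is then at most the nominal one at all levels, outside a set of predictors of probability $\delta$.

For nominal probability $n^{-a}$, $a>1$, and $\delta=n^{-b}$, we find the critical exponent $b^*=a\rho/\{a(1+2\rho)-1\}$, where $\rho>0$ is the worst-case second-order parameter. Below $b^*$, every uniformly consistent shape estimate, however slow, yields asymptotically exact calibration. The relative error can be as small as $n^{-\rho/(1+2\rho)+o(1)}$, the classical rate without predictors. Above $b^*$, every valid method is polynomially conservative, even for exact Pareto data with uninformative continuous predictors. Our upper and lower exponents match on both sides of the transition.

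*Keywords:* conformal prediction; curse of dimensionality; extreme quantiles; minimax lower bounds; random forests.

## 1 Introduction

Risk assessment often asks for a level that a response $Y$ exceeds with probability $\alpha=1-\tau$ much smaller than $1/n$, given predictors $X$ in large dimension $p$. The extremal random forest (ERF) of Gnecco, Terefe and Engelke (2024) obtains such a level in two steps. A forest finds observations with similar tails, and extreme value theory extrapolates from them. Related methods use trees (Farkas et al., 2021), boosting or neural networks; see the review by Engelke et al. (2026).

Two obstacles make it hard to trust the result. The first is the dimension. Gnecco et al. prove pointwise consistency for fixed $p$, assuming Lipschitz tail parameters, shrinking leaves and a uniformly consistent threshold. Vidagbandji et al. (2026) prove consistency for block maxima under localization conditions on the forest. With forty predictors and a few thousand observations, however, the leaves are not small. Theory for large $p$ relies instead on a regression model for the tail (e.g., Chen and Zhou, 2026).

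The second obstacle is that the prediction cannot be checked by counting exceedances, because there are none. Inside the sample range, conformal prediction corrects any learner in any dimension (Vovk, 2012). For $\alpha<1/(n+1)$ it returns an infinite bound. The work closest to ours is Pasche, Lam and Engelke (2025), who extrapolate the conformal scores with a generalized Pareto distribution. Their coverage result takes a valid confidence interval for an extreme quantile of the scores as a hypothesis. When the fitted shape is wrong by varying amounts, the scores follow an unknown mixture of power laws, and such an interval is precisely what is missing.

In this paper we treat both obstacles for heavy tails with known second-order and tail-constant bounds (Assumption 1). We use no continuity or sparsity in the predictors. The guarantee has to exclude a small set of predictor values, since a region that was never sampled can have any tail. We determine how large this set must be.

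1. **Validity.** Exceedance counts at $O(\log n)$ levels turn any fitted Pareto tail into a bound that is valid in finite samples, simultaneously at all levels (Theorem 1).
2. **No curse of dimensionality for calibration.** Suppose the shape is bounded away from zero and its estimate is uniformly consistent. Then the calibration error is polynomially small for $b<b^*$, with an exponent that depends neither on the dimension nor on the rate of the learner (Theorem 2).
3. **Optimality.** No valid method improves the exponents governing the trade-off with the exceptional set (Theorem 3). In particular, exact calibration at any level $n^{-a}$, $a>1$, requires an exceptional set of probability larger than $n^{-1/2}$. For $a<1$ none is needed.

We also give a forest that meets the consistency requirement when the shape is a continuous function of finitely many out of exponentially many uniform predictors (Proposition 1).

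Several ingredients have precedents. Moment inequalities for mixtures are classical (Lindsay, 1989), and series extrapolation of mixture functionals goes back to Good and Toulmin (1956). Armstrong et al. (2022) obtain average coverage from moment bounds, and Cai et al. (2014) allow confidence bands to fail on a small set. Lee and Barber (2021) show that repeated observations at one predictor value permit distribution-free inference. In our setting, threshold stability plays the role of the repetitions. The lower bound combines a tail perturbation in the manner of Hall and Welsh (1984) with hidden variation in the predictors, as in Barber et al. (2021).

## 2 Background

### 2.1 Conditional Pareto Tails

Let $X$ have law $\mu$ on an arbitrary measurable space $\mathcal X$. Write $\bar F_x(y)=\mathbb P(Y>y\mid X=x)$, and let $Q_x(\tau)$ be the conditional quantile.

**Assumption 1** (Pareto-type tails). For known constants $c_0\in(0,1)$ and $A,\beta>0$, there are measurable functions $c:\mathcal X\to[c_0,\infty)$ and $\xi:\mathcal X\to(0,\infty)$ such that
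$$
\left|\frac{\bar F_x(y)}{c(x)\,y^{-1/\xi(x)}}-1\right|\le Ay^{-\beta},\qquad x\in\mathcal X,\ y\ge1 .
$$

We denote the class of these laws by $\mathcal P$. Compared with the conditions of Gnecco et al. (2024), Assumption 1 asks for more in the direction of $y$ and for no regularity in the direction of $x$. Known bias bounds also underlie uniform inference without predictors (Sasaki and Wang, 2022). The bound $c\ge c_0$ excludes tails that are heavy but too faint to produce any exceedance.

**Example 1.** Let $Y=\sigma(X)T_4$, where $T_4$ is an independent Student variable and $\sigma$ is any measurable function with values in $[1,2]$. Assumption 1 holds with $\xi\equiv1/4$ and $\beta=2$. This includes the discontinuous running example of Gnecco et al.

A *fitted tail* is a pair of positive measurable functions $(\hat\xi,\hat c)$, with $\hat c$ bounded, computed from training data. It assigns to the return period $s$ the level
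$$
u_x(s)=\{\hat c(x)\,s\}^{\hat\xi(x)} .
$$
ERF returns a threshold $\hat Q_x(\tau_n)$ and a shape $\hat\xi(x)$. When these are positive, the choice $\hat c(x)=(1-\tau_n)\hat Q_x(\tau_n)^{1/\hat\xi(x)}$ makes $u_x$ the extrapolation of Weissman (1978). The choice $\hat c\equiv1$ is always allowed.

### 2.2 Calibration Beyond the Sample Range

Probabilities of events involving $(X,Y)$ refer to a new observation, with all data held fixed.

**Definition 1.** A measurable function $x\mapsto U_x\in(-\infty,\infty]$ is an *$(\alpha,\delta)$-bound* if there is a set $E\subseteq\mathcal X$ with
$$
\mu(E)\le\delta,\qquad \mathbb P(Y>U_X,\ X\notin E)\le\alpha .
$$
A method is *valid* if, under every law in $\mathcal P$, its output is an $(\alpha,\delta)$-bound with probability at least $1-\gamma$.

The case $\delta=0$ is the training-conditional guarantee of conformal prediction.

**Remark 1.** Definition 1 is essentially a guarantee over a design life (cf. Rootzén and Katz, 2013). Draw a site $X$, and then $N$ conditionally independent responses at that site. An $(\alpha,\delta)$-bound is exceeded by at least one of them with probability at most $\delta+N\alpha$, even if $N\gg n$.

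Conversely, suppose that a bound $U$ is exceeded by at least one of them with probability at most $\delta$. Use $1-(1-q)^N\ge\frac12\min(1,Nq)$ and take $E=\{x:\bar F_x(U_x)>1/N\}$. This shows that $U$ is a $(2\delta/N,2\delta)$-bound.

## 3 Calibrated Extremal Forests

### 3.1 The Algorithm

Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, be independent copies of $(X,Y)$ that were not used for training. Choose a base return period $t\ge1$ without looking at them, and put
$$
u_-=\inf_xu_x(t),\qquad \eta=Au_-^{-\beta},\qquad w_0=c_0/\max\{1,\sup_x\hat c(x)\}.
$$
We require $u_-\ge1$ and $\eta\le1/2$. If this fails, the algorithm returns $+\infty$.

The errors of the fit are described by the unknown functions
$$
\lambda(x)=\hat\xi(x)/\xi(x),\qquad w(x)=c(x)\hat c(x)^{-\lambda(x)},\qquad z(x)=2^{1-\lambda(x)}-1\in(-1,1).
$$
By Assumption 1,
$$
(1-\eta)\,w(x)s^{-\lambda(x)}\le\bar F_x(u_x(s))\le(1+\eta)\,w(x)s^{-\lambda(x)},\qquad s\ge t. \tag{3.1}
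$$
Thus $z(x)$ is the relative error that the fit makes each time the return period doubles. Define $G(s)=\int ws^{-\lambda}\,\mathrm d\mu$ and the finite measure $\mathrm d\nu=wt^{1-\lambda}\,\mathrm d\mu$. Then
$$
2^Jt\,G(2^Jt)=\int(1+z)^J\,\mathrm d\nu,\qquad J\ge0. \tag{3.2}
$$

For small integers $J$, the left side can be estimated by counting. Finite differences in $J$ then give the moments $D_\ell=\int z^\ell\,\mathrm d\nu$, with no smoothing in $x$.

We use these moments twice. An even moment bounds the size of the set on which the shape is seriously underestimated. Outside that set, a Taylor polynomial bounds $(1+z)^J$, also for $J$ beyond the data. High orders are essential, because they suppress the error of a slowly converging learner. Binomial coefficients below have a real upper argument.

> **Algorithm 1** (Tail calibration). Fix $\delta,\gamma\in(0,1)$. Let $M=\lceil\log n\rceil$ and $\Lambda=\log\{(4M+2)/\gamma\}$.
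>
> **Calibrate**
>
> 1. For $j=0,\dots,2M$, count $N_j=\#\{i:Y_i>u_{X_i}(2^jt)\}$.
> 2. Set $\bar N=2N_0+4\Lambda$ and $v=(2t/n)\{(\bar N\Lambda)^{1/2}+\eta\bar N\}$.
> 3. For $\ell=0,\dots,2M$, set
> $$\hat D_\ell=\frac tn\sum_{j=0}^\ell\binom\ell j(-1)^{\ell-j}2^jN_j+3^\ell v .$$
> 4. Let $\hat\theta$ be the smallest $\theta\in[0,1]$ such that, for some $m\in\{1,\dots,M\}$,
> $$\hat D_{2m}\le\delta\,w_0\,t^\theta(2^\theta-1)^{2m}. \tag{3.3}$$
> If there is none, set $\hat\theta=1$.
>
> **Predict** at level $\tau$
>
> 1. For $m\in\{1,\dots,M\}$ and real $J\ge2m$, set
> $$\hat R_m(J)=\frac{1+\eta}{2^Jt}\left\{\sum_{\ell=0}^{2m-1}\binom J\ell\hat D_\ell+2^{\hat\theta J}\binom J{2m}\hat D_{2m}\right\}.$$
> 2. Let $\hat J$ be the smallest $J$ with $\hat R_m(J)\le1-\tau$ for some such $m$. If there is none, set $\hat J=\infty$.
> 3. Output $\hat U_x(\tau)=u_x(2^{\hat J}t)$.

The output is one of the learner's own quantile curves. The algorithm only changes the return period at which the curve is evaluated.

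### 3.2 Validity

**Theorem 1** (Finite-sample validity). *Suppose that Assumption 1 holds, and fix any fitted tail. With probability at least $1-\gamma$, there is a set $E$ with $\mu(E)\le\delta$ such that*
$$
\mathbb P\{Y>\hat U_X(\tau),\ X\notin E\}\le1-\tau\qquad\text{for all }\tau\in(0,1).
$$

**Remark 2.**

(i) Nothing is assumed about how the fit was obtained or how accurate it is.

(ii) By Markov's inequality, on the same event $\hat U_x(\tau)\ge Q_x\{1-K(1-\tau)\}$ outside a set of predictors of probability at most $\delta+1/K$, for $1<K<1/(1-\tau)$.

(iii) The theorem can be applied separately in each leaf of a tree grown on the training data, conditionally on the number of calibration points in the leaf. This gives a guarantee within each leaf.

### 3.3 Accuracy

We now let $n\to\infty$. The space $\mathcal X$ and the law in $\mathcal P$ may change with $n$, while $c_0,A,\beta$ are fixed.

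**Assumption 2** (Consistency at any rate). There is a constant $\xi_0>0$ with $\xi\ge\xi_0$, and
$$
\sup_x\left|\frac{\hat\xi(x)}{\xi(x)}-1\right|\xrightarrow{\mathbb P}0,\qquad \sup_x\frac{|\log\hat c(x)|}{\log n}\xrightarrow{\mathbb P}0 .
$$

The second condition holds for $\hat c\equiv1$, so the scale need not be learned at all. Put
$$
\rho=\beta\xi_0,\qquad b_0=\frac{\rho}{1+2\rho}.
$$
We take $\alpha=1-\tau=n^{-a}$ with $a>1$, and $\delta=n^{-b}$ with $b_0\le b<1$. Smaller $b$ need no separate treatment, since a bound that is valid for $b_0$ is valid for them. Define
$$
\theta_b=\min\{b,\,(1+2\rho)b-\rho\},\qquad \kappa=b-a\theta_b,\qquad a'=\frac{a-b}{1-\theta_b}.
$$
Then $a'-a=-\kappa/(1-\theta_b)$, and $\kappa$ has the sign of $b^*-b$, where
$$
b^*=\frac{a\rho}{a(1+2\rho)-1}\in(b_0,\,1/2).
$$

**Theorem 2** (Dimension-free calibration). *Suppose that Assumptions 1 and 2 hold and that $\log(1/\gamma)=O(\log n)$. Run Algorithm 1 with $t=n^{1/(1+2\rho)}$ if $b<1/2$, and with $t=n$ otherwise. For every $\varepsilon>0$, the following holds with probability at least $1-\gamma-o(1)$.*

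*(a) If $b_0\le b<b^*$, then*
$$
\left|\frac{\mathbb P\{Y>\hat U_X(\tau)\}}{\alpha}-1\right|\le n^{-\kappa+\varepsilon} \tag{3.4}
$$
*and*
$$
\sup_x\left|\log\frac{\bar F_x(\hat U_x(\tau))}{\alpha}\right|\le2\Delta_n+n^{-\kappa+\varepsilon}, \tag{3.5}
$$
*where $\Delta_n=\sup|\log(\hat c/c)|+(a+1)(\log n)\sup|\hat\xi/\xi-1|=o_{\mathbb P}(\log n)$.*

*(b) If $b^*\le b<1$, then $\inf_x\bar F_x(\hat U_x(\tau))\ge n^{-a'-\varepsilon}$.*

**Remark 3.**

(i) For $b=b_0$ we have $\kappa=\rho/(1+2\rho)$ for every $a>1$. This is the optimal exponent for estimating a single shape parameter without predictors (Hall and Welsh, 1984).

(ii) Consistency alone does not calibrate the original fit. If $\hat c=c$ and $\hat\xi=(1-r_n)\xi$, the level $u_x(1/\alpha)$ is exceeded about $n^{ar_n}$ times too often. This factor diverges when $r_n\log n\to\infty$.

(iii) The bound (3.4) concerns the average over the predictors. Accuracy at individual predictor values is inherited from the learner through (3.5).

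(iv) The subpolynomial factors absorbed in $n^\varepsilon$ depend on the learner and may be large. We make no claim about sharpness in small samples or about shapes $\xi\le0$.

### 3.4 Forests in Large Dimensions

Gnecco et al. (2024) prove only pointwise consistency of their shape estimate, which is less than Assumption 2. They assume, however, a threshold with $\sup_x|\hat Q_x(\tau_n)/Q_x(\tau_n)-1|\to0$ in probability, where $\tau_n=1-k/n$ and $n/k$ is a positive power of $n$. Under Assumption 1 with $\xi\ge\xi_0$, we have $\log Q_x(\tau_n)=\xi(x)\{\log(n/k)+O(1)\}$ uniformly in $x$. Their threshold alone therefore gives Assumption 2, with $\hat\xi(x)=\log\hat Q_x(\tau_n)/\log(n/k)$ and $\hat c\equiv1$.

A direct construction needs much less localization. The tail of a leaf is governed by the largest shape in it, so a poor leaf can only overestimate $\xi(x)$ in the limit. If trees are aggregated by their minimum, one good tree at each point suffices.

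Take $B$ trees that partition $[0,1]^p$ into rectangles, and let $L_j(x)$ be the leaf of tree $j$ containing $x$. Fill the leaves with $n$ training observations that are independent of the trees. With $\hat Q_L$ the empirical $(1-n^{-1/3})$-quantile of the responses in leaf $L$, define
$$
\hat\xi(x)=\min_{j\le B}\frac{3\log\hat Q_{L_j(x)}}{\log n},\qquad\hat c\equiv1. \tag{3.6}
$$
If this does not define a positive function, set $\hat\xi\equiv1$.

**Proposition 1** (Minimum forest). *Suppose that Assumption 1 holds with $\xi(x)=f(x_S)$, where $|S|=d$ is fixed and $f$ is a fixed positive continuous function on $[0,1]^d$. Suppose further that:*

*(i) the conditional density of $X_S$ given the other coordinates lies in $[1/C,C]$ for a constant $C$;*

*(ii) every leaf has probability at least $n^{-1/3}$, and $\log B\le n^{1/4}$;*

*(iii) $\sup_x\min_j\operatorname{diam}_S L_j(x)\to0$ in probability, where the diameter is taken in the coordinates $S$.*

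*Then (3.6) satisfies Assumption 2, and hence Theorem 2 applies.*

For uniform predictors, one may use a regular grid of mesh $1/\lceil\log n\rceil$ on each set of $d$ coordinates. This allows any $p\le\exp(n^{1/4}/d)$. The function $f$ needs no known modulus of continuity, and $c$ may depend on all $p$ predictors.

## 4 Optimality

We test an arbitrary valid method on the simplest law. Under $P_0$, the response is independent of $X\sim\mu$ and has tail $\bar F_0(y)=y^{-1/\xi_0}$ for $y\ge1$. The method may be randomized and may be tailored to $\mu$ and $P_0$.

**Theorem 3** (Lower bound). *Fix $\xi_0>0$, $a>1$ and $b\in(b_0,1)$. Suppose that $\mathcal X$ can be partitioned into at least $n^3$ cells of equal $\mu$-probability. Let $U$ be the output of a method that uses $O(n)$ observations in total and is valid for $\alpha=n^{-a}$ and $\delta=n^{-b}$. For every $\varepsilon>0$ there is $\zeta>0$ such that, with $P_0$-probability at least $1-\gamma-o(1)$:*

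*(a) if $b<b^*$, then*
$$
\sup_x\left|\log\frac{\bar F_0(U_x)}\alpha\right|>\zeta\log n\qquad\text{or}\qquad P_0(Y>U_X)\le\alpha(1-n^{-\kappa-\varepsilon});
$$

*(b) if $b>b^*$, then $\mu\{x:\bar F_0(U_x)\ge n^{-a'+\varepsilon}\}\le n^{-\zeta/2}$.*

The first alternative in (a) covers bounds that are wrong by a power of $n$ somewhere. By (3.5), it does not occur for Algorithm 1. Theorems 2 and 3 therefore give the following optimal behavior, up to factors $n^{o(1)}$.

| Exceptional set $n^{-b}$ | Outcome for nominal probability $n^{-a}$ |
|---|---|
| $b_0<b<b^*$ | relative error $n^{-\kappa}$, with $\kappa=a\rho-b\{a(1+2\rho)-1\}$ |
| $b^*<b\le1/2$ | actual probability $n^{-a'}$, with $a'=(a-b)/\{1+\rho-(1+2\rho)b\}>a$ |
| $1/2\le b<1$ | actual probability $n^{-a'}$, with $a'=(a-b)/(1-b)>a$ |

**Remark 4.**

(i) As $a$ increases from $1$ to $\infty$, the critical exponent decreases from $1/2$ to $b_0$. In Example 1, $\rho=1/2$ and $b^*=a/(4a-2)$. At probability $n^{-2}$, the critical size of the exceptional set is thus $n^{-1/3}$. We do not decide whether exact calibration is possible at $b=b^*$.

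(ii) The theorem applies to every atomless $\mu$. It also applies to the uniform law on $\{0,1\}^p$ with $p\ge3\log_2n$. In that case the functions $\xi$ and $\log c$ in the proof are Lipschitz with constants independent of $n$. Lipschitz conditions with such constants therefore do not remove the obstruction in logarithmic dimension.

(iii) For $b\le1/2$, the proof only uses shapes in $[\xi_0,2\xi_0]$.

## A Proofs

### A.1 Estimation of the moments

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). If $N$ is binomial, then $|N-\mathbb EN|\le(2\Lambda\,\mathbb EN)^{1/2}+\Lambda$ with probability at least $1-2e^{-\Lambda}$.

**Lemma 1.** *Suppose that $u_-\ge1$ and $\eta\le1/2$. Given the training data, there is an event $\Omega_n$ of probability at least $1-\gamma$ on which*
$$
D_\ell\le\hat D_\ell\le D_\ell+2\cdot3^\ell v\quad(0\le\ell\le2M),\qquad \bar N\le5nG(t)+8\Lambda .
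$$

*Proof.* Let $\pi_j=\mathbb P\{Y>u_X(2^jt)\}\le\pi_0$. By a union bound, the event
$$
\Omega_n=\{|N_j-n\pi_j|\le(2n\pi_0\Lambda)^{1/2}+\Lambda\ \text{ for }j=0,\dots,2M\}
$$
has probability at least $1-\gamma$. Since $(2n\pi_0\Lambda)^{1/2}\le n\pi_0/2+\Lambda$, on this event
$$
n\pi_0\le\bar N\le3n\pi_0+8\Lambda .
$$
By (3.1), $\pi_0\le\frac32G(t)$, which gives the bound on $\bar N$.

As $\Lambda\le\bar N/4$, we also have $|N_j-n\pi_j|\le2(\bar N\Lambda)^{1/2}$. Again by (3.1),
$$
n|\pi_j-G(2^jt)|\le\eta nG(t)\le2\eta n\pi_0\le2\eta\bar N .
$$
Hence $|tN_j/n-tG(2^jt)|\le v$. Expanding $z^\ell=\{(1+z)-1\}^\ell$ and using (3.2) gives
$$
D_\ell=t\sum_{j=0}^\ell\binom\ell j(-1)^{\ell-j}2^jG(2^jt).
$$
The claim follows from $\sum_j\binom\ell j2^j=3^\ell$. ∎

### A.2 Proof of Theorem 1

An infinite bound is trivially valid. So assume $u_-\ge1$ and $\eta\le1/2$, and work on $\Omega_n$. Define
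$$
E=\{x:\lambda(x)<1-\hat\theta\}=\{x:z(x)>2^{\hat\theta}-1\}.
$$
This set does not depend on $\tau$.

We first bound its probability. If $\hat\theta=1$, it is empty. Otherwise (3.3) holds at $\hat\theta$ for some $m$. On $E$ we have $\lambda<1$, so $\hat c^\lambda\le\max(1,\hat c)$ and $wt^{1-\lambda}\ge w_0t^{\hat\theta}$. If $\mu(E)>\delta$, Lemma 1 would give
$$
\hat D_{2m}\ge\int_Ez^{2m}\,\mathrm d\nu>\delta\,w_0t^{\hat\theta}(2^{\hat\theta}-1)^{2m},
$$
contradicting (3.3). Thus $\mu(E)\le\delta$.

Now fix any $m\le M$ and $J\ge2m$. For $y>-1$, Taylor's theorem gives
$$
(1+y)^J=\sum_{\ell<2m}\binom J\ell y^\ell+\binom J{2m}(1+\tilde y)^{J-2m}y^{2m}, \tag{A.1}
$$
with $\tilde y$ between $0$ and $y$. We claim that
$$
\mathbf 1\{y\le2^{\hat\theta}-1\}(1+y)^J\le\sum_{\ell<2m}\binom J\ell y^\ell+2^{\hat\theta J}\binom J{2m}y^{2m}. \tag{A.2}
$$
For $y\le2^{\hat\theta}-1$, this follows from (A.1) and $0<1+\tilde y\le2^{\hat\theta}$. For larger $y$, the left side vanishes and every term on the right is nonnegative.

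Put $y=z(x)$ in (A.2) and integrate with respect to $\nu$. The coefficients are nonnegative, so Lemma 1 lets us replace each $D_\ell$ by $\hat D_\ell$. With (3.1), we obtain
$$
\mathbb P\{Y>u_X(2^Jt),\ X\notin E\}\le\frac{1+\eta}{2^Jt}\int_{E^c}(1+z)^J\,\mathrm d\nu\le\hat R_m(J).
$$
This holds for all admissible $(m,J)$ at once. If $\hat J<\infty$, take $J=\hat J$. ∎

### A.3 Proof of Theorem 2

Assumption 1 at $y_1=\max\{1,(2A)^{1/\beta}\}$, together with $\xi\ge\xi_0$, gives
$$
c_0\le c(x)\le c_1:=2y_1^{1/\xi_0}. \tag{A.3}
$$
By Assumption 2, there is a deterministic sequence $0<r_n\to0$ such that
$$
\sup|\lambda-1|\le r_n,\qquad\sup|\log\hat c|\le r_n\log n
$$
with probability tending to one. We work on this event and on $\Omega_n$, for large $n$. All terms $o(1)$ below are bounded by deterministic null sequences.

Let $K=\max(a,a')+1$. Uniformly in $x$ and $1\le s\le n^K$,
$$
w(x)s^{1-\lambda(x)}=n^{o(1)},\qquad sG(s)=n^{o(1)}. \tag{A.4}
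$$
Moreover $w_0=n^{o(1)}$, $\nu(\mathcal X)=n^{o(1)}$ and $|z|\le r_n$.

Write $t=n^g$ and $h=(1-g)/2$. For both choices of $t$,
$$
g\rho\ge h,\qquad h+g\theta_b=b. \tag{A.5}
$$
Since $u_-\ge n^{g\xi_0-o(1)}$, we have $\eta\le n^{-g\rho+o(1)}$. In particular, the requirements $u_-\ge1$ and $\eta\le1/2$ hold. Lemma 1 and (A.4) give $\bar N\le n^{1-g+o(1)}$, and therefore
$$
\max(\eta,v)\le n^{-h+o(1)} .
$$

*Step 1: the order.* Take $m=\lceil\log n/\log(1/r_n)\rceil$. Then $m=o(\log n)$, so $m\le M$, and $r_n^{2m}\le n^{-2}$. Hence
$$
\hat D_{2m}\le r_n^{2m}\nu(\mathcal X)+2\cdot9^mv\le n^{-h+o(1)}. \tag{A.6}
$$
The rate of the learner has disappeared from the exponent. The cost of this order is subpolynomial: for $2m\le J\le K\log_2n$,
$$
\sum_{\ell\le2m}\binom J\ell3^\ell\le\sum_{\ell\le2m}\frac{(3J)^\ell}{\ell!}\le\left(\frac{3eJ}{2m}\right)^{2m}\le n^{o(1)}. \tag{A.7}
$$
The last step uses $m/\log n\to0$ and $y\log(1/y)\to0$ as $y\downarrow0$.

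*Step 2: the value of $\hat\theta$.* For fixed $\theta\in(\theta_b,1]$, the right side of (3.3) is $n^{-b+g\theta+o(1)}$. By (A.5), $-b+g\theta>-h$. So (A.6) shows that (3.3) eventually holds, and $\hat\theta\le\theta_b+o(1)$.

*Step 3: the tail bound.* Let $s=2^Jt$ with $4^mt\le s\le n^K$. The remainder in (A.1) is nonnegative, so (3.2) gives $\sum_{\ell<2m}\binom J\ell D_\ell\le sG(s)$. Combining this with Lemma 1, (A.6), (A.7) and Step 2,
$$
\hat R_m(J)\le\frac{1+\eta}s\left\{sG(s)+n^{-h+o(1)}(s/t)^{\theta_b}\right\}.
$$
By (A.4), (A.5) and the bound on $\eta$, it follows that
$$
\hat R_m(J)\le G(s)\left\{1+n^{-b+o(1)}s^{\theta_b}\right\}. \tag{A.8}
$$
Note that $4^mt\le n^{1+o(1)}$. Write $\hat s=2^{\hat J}t$. It suffices to prove the claims for small $\varepsilon$ and with $2\varepsilon$ in place of $\varepsilon$.

*Step 4: part (a).* Here $0<\kappa\le h\le b$. Let $\varepsilon<\kappa$. The function $G$ is continuous and decreasing on $[t,\infty)$. By (A.4), there is $s_*=n^{a+o(1)}$ with
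$$
G(s_*)=\alpha(1-n^{-\kappa+\varepsilon}).
$$
At $s_*$, the factor in braces in (A.8) is $1+n^{-\kappa+o(1)}$, so the right side is at most $\alpha$. Thus $\hat s\le s_*$. The probability $R=\mathbb P\{Y>\hat U_X(\tau)\}$ then satisfies
$$
R\ge(1-\eta)G(s_*)\ge\alpha(1-2n^{-\kappa+\varepsilon}).
$$
In the other direction, (3.1) and (A.4) give $\sup_x\bar F_x(\hat U_x(\tau))\le n^{o(1)}R$. The conclusion of Theorem 1 holds on $\Omega_n$, so $R\le\alpha+\delta n^{o(1)}R$. Hence $R\le\alpha(1+n^{-b+o(1)})$, and (3.4) follows.

For (3.5), observe that
$$
w\hat s^{1-\lambda}=(c/\hat c)(\hat c\hat s)^{1-\lambda},\qquad1\le\hat c\hat s\le n^{a+1}.
$$
Therefore $|\log(w\hat s^{1-\lambda})|\le\Delta_n$. By (3.1), any two values of $\bar F_x(\hat U_x(\tau))$ differ by a factor of at most $e^{2\Delta_n}(1+\eta)/(1-\eta)$. Each value is thus within this factor of the average $R$, which proves (3.5).

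*Step 5: part (b).* Here $a'\ge a$. Take $s=n^{a'+\varepsilon}$ with $\varepsilon\le1$. By (A.4) and (A.8),
$$
\hat R_m(J)\le n^{o(1)}\left(s^{-1}+n^{-b}s^{\theta_b-1}\right)\le n^{-a-(1-\theta_b)\varepsilon+o(1)}\le\alpha .
$$
So $\hat s\le s$. By (3.1) and (A.4), $\bar F_x(\hat U_x(\tau))\ge n^{-a'-\varepsilon-o(1)}$ for all $x$. ∎

### A.4 Proof of Proposition 1

Condition on the trees. Put $\pi=n^{-1/3}$, $\xi_0=\min f$ and $\xi_L=\sup_{x\in L}\xi(x)$. Fix $\varepsilon\in(0,\xi_0/2)$. All bounds below hold for large $n$, uniformly over the leaves.

By Assumption 1 and (A.3),
$$
\mathbb P(Y>\pi^{-\xi_L-\varepsilon}\mid X\in L)\le(1+A)c_1\pi^{1+\varepsilon/\xi_L}\le\pi/4 .
$$
Choose $r\in(0,1)$ such that $f$ changes by at most $\varepsilon/2$ over sup-distance $r$. Pick $x\in L$ with $\xi(x)\ge\xi_L-\varepsilon/2$, and let $L'=\{x'\in L:\|x'_S-x_S\|_\infty\le r\}$. In each coordinate of $S$, the set $L'$ retains at least a fraction $r$ of the side of $L$. By (i), $\mu(L')\ge C^{-2}r^d\mu(L)$. Since $\xi\ge\xi_L-\varepsilon$ on $L'$,
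$$
\mathbb P(Y>\pi^{-\xi_L+2\varepsilon}\mid X\in L)\ge\tfrac12c_0C^{-2}r^d\,\pi^{1-\varepsilon/(\xi_L-\varepsilon)}\ge4\pi .
$$

By (ii) and Chernoff's inequality, a given leaf contains at least $n^{2/3}/2$ observations, except with probability $\exp(-n^{2/3}/8)$. Given this count, a second application shows that
$$
\pi^{-\xi_L+2\varepsilon}\le\hat Q_L\le\pi^{-\xi_L-\varepsilon},
$$
except with probability $2\exp(-c'n^{1/3})$, for an absolute constant $c'>0$. There are at most $Bn^{1/3}$ leaves, so a union bound gives
$$
\max_L\left|3\log\hat Q_L/\log n-\xi_L\right|\xrightarrow{\mathbb P}0 .
$$
Finally, $\min_j\xi_{L_j(x)}\ge\xi(x)$. By (iii) and uniform continuity of $f$, the difference tends to zero in probability, uniformly in $x$. ∎

### A.5 Proof of Theorem 3

We place a heavier tail on a random set of probability somewhat larger than $\delta$. We compensate for it elsewhere, as far as Assumption 1 permits.

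*Step 1: parameters.* Since $b>b_0$, we have $\theta_b>0$. Choose $\theta\in(0,\theta_b)$ so close to $\theta_b$ that
$$
a(\theta_b-\theta)<\varepsilon/2,\qquad b+(a'-\varepsilon)(1-\theta)<a. \tag{A.9}
$$
Then choose $\zeta>0$ with
$$
8\zeta<\varepsilon,\qquad3\zeta<(a-1)\theta,\qquad2\zeta<(\theta_b-\theta)/(1+2\rho).
$$
Put $q=n^{-b+\zeta}$ and $t_*=n^{1/(1+2\rho)}$. The two terms in the definition of $\theta_b$ give
$$
qt_*^\theta\le n^{-b_0-\zeta}=t_*^{-\rho}n^{-\zeta},\qquad qn^\theta\le n^{-\zeta}. \tag{A.10}
$$

*Step 2: two conditional laws.* In the variable $s=y^{1/\xi_0}\ge1$, define the tails
$$
\bar F_1=s^{\theta-1},\qquad\bar F_2=\frac{1-q\min(s,t_*)^\theta}{(1-q)\,s}.
$$
For large $n$, both decrease continuously from one to zero. The first is exactly Pareto, with constant one and shape $\xi_0/(1-\theta)$. The second equals $c_2/s$ for $s\ge t_*$, where
$$
c_2=\frac{1-qt_*^\theta}{1-q}\in[c_0,1].
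$$
For $s\le t_*$, (A.10) gives
$$
0\le s\bar F_2/c_2-1\le2qt_*^\theta\le As^{-\rho}=Ay^{-\beta}.
$$
For a union of cells $H$, let $P_H$ have predictor law $\mu$, conditional law $F_1$ on $H$ and conditional law $F_2$ elsewhere. We have shown that $P_H\in\mathcal P$ for every $H$.

*Step 3: indistinguishability.* The mixture $F_*=qF_1+(1-q)F_2$ agrees with $F_0$ for $s\le t_*$. For $s>t_*$, its density relative to $F_0$ is
$$
1+q\{(1-\theta)s^\theta-t_*^\theta\},
$$
which differs from one by at most $qs^\theta$. We use $(\sqrt r-1)^2\le\min\{(r-1)^2,|r-1|\}$ for $r\ge0$. The squared Hellinger distance between $F_*$ and $F_0$ is then at most
$$
\int_{t_*}^nq^2s^{2\theta-2}\,\mathrm ds+\int_n^\infty qs^{\theta-2}\,\mathrm ds
\le q^2\max(t_*^{2\theta-1},n^{2\theta-1})\log n+\frac{qn^{\theta-1}}{1-\theta}.
$$
This is $o(1/n)$, by (A.10) and $n/t_*=n^{2b_0}$. Samples of size $N=O(n)$ from $\mu\otimes F_*$ and from $P_0$ are therefore at total variation distance $o(1)$.

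Let $K\ge n^3$ be the number of cells. Put each cell in $H$ independently with probability $q$, and draw the data from $P_H$. We regard any randomization of the method as part of the data. The predictors lie in distinct cells except with probability at most $N^2/K=o(1)$. Given such predictors, the responses are independent with law $F_*$. Hence the law of the data in this experiment is within $o(1)$, in total variation, of their law under $P_0$.

*Step 4: the method cannot avoid $H$.* Let $W$ be a set determined by the data, with $\mu(W)\ge n^{-\zeta/2}$. Remove the cells that contain an observation, and call the rest $W'$. Then $\mu(W')\ge\mu(W)-N/K\ge\mu(W)/2$.

Given the data, the unoccupied cells still belong to $H$ independently with probability $q$. So $\mu(H\cap W')$ has conditional mean $q\mu(W')\ge4\delta$ and variance at most $q\mu(W')/K$. By Chebyshev's inequality,
$$
\mu(H\cap W)\ge2\delta, \tag{A.11}
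$$
except with conditional probability at most $1/(K\delta)=o(1)$.

By validity, with probability at least $1-\gamma$ in this experiment, $U$ is an $(\alpha,\delta)$-bound for $P_H$. Let $E$ be its exceptional set. We show that this property and (A.11) imply the conclusions. These depend on the data only, so Step 3 transfers them to $P_0$. Write $T_x=1/\bar F_0(U_x)$.

*Step 5: part (b).* Let $W=\{x:T_x\le n^{a'-\varepsilon}\}$, and suppose that $\mu(W)>n^{-\zeta/2}$. By (A.11), the set $(H\cap W)\setminus E$ has probability at least $\delta$. On this set, the conditional exceedance probability is $T_x^{\theta-1}$. Hence
$$
P_H(Y>U_X,\ X\notin E)\ge\delta\,n^{-(a'-\varepsilon)(1-\theta)}>\alpha
$$
by (A.9), a contradiction.

*Step 6: part (a).* Suppose that the first alternative fails. Then $n^{a-\zeta}\le T_x\le n^{a+\zeta}$ for all $x$, and in particular $T_x>t_*$. Put
$$
R_0=P_0(Y>U_X)=\int T_x^{-1}\,\mathrm d\mu,\qquad\omega=\tfrac12\delta n^{a\theta-2\zeta}.
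$$
Use $c_2\le1$ and (A.11) with $W=\mathcal X$ to obtain
$$
\alpha\ge c_2\int_{E^c}\frac{\mathrm d\mu}{T_x}+\int_{H\setminus E}\frac{T_x^\theta-1}{T_x}\,\mathrm d\mu\ge c_2(R_0-\delta n^\zeta\alpha)+\omega\alpha .
$$
Since $1\le1/c_2\le1+2qt_*^\theta\le1+2\delta n^{\theta+\zeta}$, it follows that
$$
R_0/\alpha\le1-\omega+3\delta n^{\theta+\zeta}\le1-\omega/2 .
$$
The last step uses $3\zeta<(a-1)\theta$. By (A.9) and $8\zeta<\varepsilon$, we have $\omega/2\ge n^{-\kappa-\varepsilon}$ for large $n$. ∎
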